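# Message-Passing Graph Neural Networks with Arbitrary Aggregation on Sparse Random Graphs: Convergence beyond the Tree-Like Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider message-passing graph neural networks of depth $L$ on latent position random graphs with $n$ nodes, Bernoulli edges and degrees of order $\Delta$. When $\Delta^{2L}\ll n$, receptive fields are trees, and any network behaves as it does on a branching process. We prove that this remains true long after the receptive fields have filled with cycles. Up to a logarithm, the total variation error is at most of order $B\Delta^L/n$, where $B$ is the number of bits needed to merge the aggregates of two parts of a neighborhood. No regularity is required of the aggregation, the kernel or the features. For networks of width $d$ with sum, mean, max or attention aggregation, convergence holds as soon as $d\Delta^L\ln^2n\ll n$. This is optimal up to the logarithms: throughout the range $\Delta^L\le n\ll\Delta^{2L}$, a max-aggregation network fails to converge once $d\Delta^L\gg n$. The proof combines an interpolation between the graph and the tree with tools from communication complexity.

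## 1 Introduction

A Message-Passing Graph Neural Network (MPGNN) updates each node by aggregating the states of its neighbors (Gilmer et al., 2017). One way to understand such a network on large graphs is to draw the graph from a random model and compare the output with an object defined on the model itself. For convolutional architectures, this object is a continuous network on the latent space. It underlies many results on stability, transferability and generalization (Keriven et al., 2020; Ruiz et al., 2020; Maskey et al., 2022).

Cordonnier et al. (2024) asked how far this picture extends when the aggregation is generic. They proved convergence for aggregations that are Hölder continuous, have small bounded differences and admit a limit in expectation. The maximum required a separate argument and geometric assumptions on the latent space. Their graphs are complete and weighted, and they leave sparse Bernoulli edges aside.

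On sparse graphs, one classical argument handles every aggregation. If $\Delta^{2L}\ll n$, the receptive field of a typical node is a tree, so the graph can be replaced by a branching process. The argument stops at the birthday threshold $\Delta^{2L}\approx n$, although the receptive field remains a small part of the graph until $\Delta^L\approx n$, which is twice as deep. Between these scales, a typical node sees many cycles, and the messages that reach it are built from overlapping data. A network with unlimited messages can count these cycles. The question is whether a network of realistic size can be affected by them.

**Contributions.** We answer this question up to logarithmic factors. In place of bounded differences, we measure an aggregation by its *merging cost* $B$: the number of bits that two parties, each holding part of a neighborhood, must exchange to evaluate it. Our main result, Theorem 5, states that the output at a node is within total variation distance

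$$
B\,\frac{(C_0L\Delta)^L\ln n}{n}
$$

of the output on the branching process, where $C_0$ is an absolute constant. It also gives asymptotic independence between nodes and concentration of graph-level outputs. The model is arbitrary. The layers may be discontinuous and may depend on $n$, and the features may contain random identifiers.

For the usual aggregations in width $d$, one has $B=O(d\ln n)$. Theorem 8 gives a matching counterexample, so the threshold between the two scales above is

$$
\text{width}\times\text{size of the receptive field}\approx\text{number of nodes}.
$$

There are two further consequences. First, when $\Delta^L\ln^2n\ll n$, the Hölder assumption of Cordonnier et al. suffices on its own for convergence to the branching limit (Corollary 6). Second, a narrow network cannot tell a balanced stochastic block model from an Erdős–Rényi graph, even when its receptive field contains enough information to do so (Corollary 7).

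**Related work.** The closest work is Cordonnier et al. (2024). The recent framework of Keriven and Viegas (2026) treats Bernoulli edges for normalized convolutions, and weighted edges for attention, generalized means and the maximum. Adam-Day et al. (2024) and Benedikt and Zhukovskii (2026) prove convergence or concentration, mainly on Erdős–Rényi graphs, for fixed expressions built from specific aggregates and regular functions. Goel and Sah (2026) analyze one discontinuous rule, majority dynamics, at polynomial degrees.

The branching approximation is standard (Bollobás et al., 2007) and is the basis of density evolution (Richardson and Urbanke, 2001). See Abbe (2018) for its usual range $L<\frac12\log_\Delta n$. We know of no earlier result that extends it beyond this range for general update rules.

Communication complexity gives lower bounds on specially constructed graphs for distributed cycle detection (Drucker et al., 2014) and for GNNs (Loukas, 2020). Sanford et al. (2023) simulate attention by a two-party protocol. Nerem et al. (2026) prove worst-case limitations of Lipschitz networks with random features, and Alon and Yahav (2021) describe the bottleneck known as over-squashing. Our bounds hold on typical graphs and identify the whole law of the output.

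The proof borrows the tree of self-avoiding paths (Godsil, 1981; Weitz, 2006) and the Hellinger method of Bar-Yossef et al. (2004). Lemma 9 is a form of the linear trade-off between information and advantage of Braverman and Moitra (2013) and Göös and Watson (2016). The counterexample uses min-wise hashing (Broder, 1997; Cohen, 1997), which Chamberlain et al. (2023) brought to GNNs.

**Outline.** Section 2 fixes the notation. Section 3 introduces the networks and the merging cost, and Section 4 defines the limit. Section 5 states the convergence theorem, its consequences and its optimality. Full proofs are in the appendices.

## 2 Notations and Definitions

All spaces are standard Borel and all maps are measurable. Multisets are written $\{\!\{\cdot\}\!\}$ and their union is $\uplus$. The letter $C$ denotes an absolute constant that may change from line to line. Maxima of vectors are taken coordinate-wise, and an empty maximum is $0$.

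We write $d_{\rm TV}$ for the total variation distance, $\mathrm H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats. For discrete laws, we set

$$
\mathsf h^2(\pi,\pi')=\sum_m\big(\sqrt{\pi(m)}-\sqrt{\pi'(m)}\big)^2 .
$$

Recall that $\mathsf h$ is a metric, that $\mathsf h^2$ is jointly convex, and that $\mathsf h^2\le \mathrm{KL}$.

### 2.1 Random Graph Models

A model consists of a probability space $(\mathcal X,P)$, a symmetric kernel $W:\mathcal X^2\to[0,1]$ and a feature map $f$ on $\mathcal X$. Given $\Delta\le n$, the random graph $G_n$ on $\{1,\dots,n\}$ is drawn as follows. The latent positions $X_1,\dots,X_n$ are i.i.d. with law $P$. Conditionally on them, the edges are independent, with

$$
\mathbb P(i\sim j\mid X)=\frac\Delta n\,W(X_i,X_j).
$$

Node $i$ carries the feature $f(X_i)$. Noisy features and random identifiers are included by adding independent coordinates to $\mathcal X$.

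We assume throughout that $n\ge3$ and $\Delta\ge\ln n$. Smaller degrees are obtained by scaling down $W$.

### 2.2 Communication Protocols

In a deterministic two-party protocol, Alice and Bob each hold an input and send bits to each other. The bits sent so far determine who speaks next and when the exchange stops. Each bit depends on the previous bits and on the input of the speaker. The full sequence is the *transcript*.

We use two standard facts. Transcripts form a prefix-free set, so the entropy of a random transcript is at most its expected length. Moreover, the pairs of inputs that produce a given transcript form a product set.

## 3 Message-Passing Graph Neural Networks

An MPGNN of depth $L$ is a sequence of maps $F^{(1)},\dots,F^{(L)}$. Starting from the features $z_i^{(0)}$, it computes

$$
z_i^{(l)}=F^{(l)}\Big(z_i^{(l-1)},\{\!\{z_j^{(l-1)}:j\sim i\}\!\}\Big)\in\mathcal Z_l ,
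$$

where the state spaces $\mathcal Z_l$ are arbitrary. The equivariant output is $(z_i^{(L)})_i$. Given $g:\mathcal Z_L\to[0,1]$, the invariant output is

$$
\overline\Theta_G=\frac1n\sum_{i=1}^n g\big(z_i^{(L)}\big).
$$

The *computation tree* of node $i$ is the tree of non-backtracking walks of length at most $L$ from $i$. Each walk carries the feature of its last node. The following fact is well known.

**Proposition 1.** *The state $z_i^{(L)}$ equals the output of the network at the root of the computation tree of $i$.*

*Proof.* If a walk of length less than $L$ ends at $v$, its neighbors in the tree correspond bijectively to the neighbors of $v$. By induction on $l$, a walk of length at most $L-l$ has the same state at layer $l$ as its last node. ∎

The next definition is our only hypothesis on the network.

**Definition 2 (Merging cost).** Let $B\ge1$. A layer $F$ has *merging cost* at most $B$ if, for every state $z$, there is a deterministic protocol with the following property. When Alice holds a multiset $\mathcal M_1$ and Bob holds a multiset $\mathcal M_2$, they exchange at most

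$$
B\left(1+\frac{|\mathcal M_1|+|\mathcal M_2|}{\Delta}\right)
$$

bits, and the transcript determines $F(z,\mathcal M_1\uplus\mathcal M_2)$. A network has merging cost at most $B$ if all its layers do.

Both parties know $z$, and their computing power is unlimited. In the examples below, $\psi$ is an arbitrary update function. A message has *$b$-bit coordinates* if each coordinate lies in a fixed arithmetic progression of $2^b$ values.

**Example 1 (Sums and maxima).** For a message function $m$ with values in $\mathbb R^d$, let

$$
F(z,\mathcal M)=\psi\Big(z,\ \sum_{y\in\mathcal M}m(z,y),\ \max_{y\in\mathcal M}m(z,y)\Big).
$$

We call $d$ the width. A constant coordinate in $m$ gives the degree, and hence means. Attention is the ratio of two sums. Moments and generalized means are functions of sums of transformed messages. This example therefore contains the five types of aggregation studied by Cordonnier et al. (2024), as well as the unnormalized sum.

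**Example 2 (Medians and quantiles).** The layer applies $\psi$ to $z$ and to one quantile of each of the $d$ coordinates of the messages $m(z,y)$.

**Example 3 (Arbitrary aggregation).** The layer is $\psi(z,\{\!\{m(z,y):y\in\mathcal M\}\!\})$, where $m$ takes at most $q\ge2$ values.

**Proposition 3 (Merging cost of the examples).** *With $b$-bit coordinates, Example 1 has cost $O(d(b+\ln n))$ and Example 2 has cost $O(db\ln n)$. Example 3 has cost $O(\min\{q\ln n,\ \Delta\ln q\})$.*

The proof is in Appendix C.

## 4 Branching Message-Passing GNNs on Random Graph Models

A general aggregation has no deterministic limit at a node: it may, for instance, return the parity of the degree. The counterpart of the network must therefore be a probability law.

The *branching tree* of the model is generated as follows. The root has a position $X_o\sim P$. The positions of the children of a vertex at $x$ form a Poisson process with intensity $\Delta W(x,y)P(\mathrm dy)$, independently for different vertices. The tree is stopped at depth $L$, and a vertex at $x$ carries the feature $f(x)$.

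**Definition 4 (Branching counterpart).** Let $z_o^{(L)}$ be the output of the network at the root of the branching tree. The *branching counterpart* of the network is the law $\mu$ of $(X_o,z_o^{(L)})$. Its invariant output is $\overline\Theta_{W,P}=\mathbb E\,g(z_o^{(L)})$.

The law $\mu$ depends only on the network, the model and $\Delta$. It extends the usual continuous counterpart. For example, for a single layer $\Delta^{-1}\sum_{y\in\mathcal M}m(y)$ with $m$ scalar and bounded, the output given $X_o=x$ has mean

$$
\int W(x,y)\,m(f(y))\,P(\mathrm dy)
$$

and variance at most $\|m\|_\infty^2/\Delta$. As $\Delta$ grows, one recovers the continuous convolution.

## 5 Branching Message-Passing GNNs as Limits of Discrete Message-Passing GNNs

We first state the convergence theorem and apply it to the examples. We then show that max aggregation attains the threshold.

### 5.1 The Communication Method

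**Theorem 5 (Convergence to the branching counterpart).** *There is an absolute constant $C_0$ such that the following holds for every model and every MPGNN of depth $L\ge1$ and merging cost at most $B$. Put*

$$
\varepsilon_n=B\,\frac{(C_0L\Delta)^L\ln n}{n}.
$$

- ***Equivariant case.*** *For every $1\le k\le n$,*
$$
d_{\rm TV}\Big(\mathrm{Law}\big((X_i,z_i^{(L)})_{i\le k}\big),\ \mu^{\otimes k}\Big)\le k^2\varepsilon_n .
$$
- ***Invariant case.*** *For every $g:\mathcal Z_L\to[0,1]$,*
$$
\mathbb E\big|\overline\Theta_{G_n}-\overline\Theta_{W,P}\big|^2\le5\varepsilon_n .
$$

*Sketch of proof* (see Appendix A for the full proof). A node of the graph may occur many times in a computation tree. Working one level at a time, we give each occurrence a private copy of the position and edges of that node.

By an exchange symmetry, this replacement has no first-order effect. What remains is the interaction between two branches, when the top node of one also occurs in the other. The two branches can interact only through their last common ancestor. Their interaction is bounded by the information that the merging protocol at this ancestor reveals about them. A given branch has such a partner with probability of order at most $\Delta^L/n$, and the total information available at an ancestor is of order $B$. Multiplying these two quantities gives the rate. ∎

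Table 1 lists the resulting conditions for convergence. When they hold, a network gives nearly the same invariant output on two graphs of different sizes drawn from the same model with the same $\Delta$.

| Aggregation | Order of the cost | $\varepsilon_n\to0$ when |
|---|---|---|
| Sum, mean, max, attention, moments | $d\ln n$ | $d\,\Delta^L\ln^2n\ll n$ |
| Median, quantiles | $d\ln^2n$ | $d\,\Delta^L\ln^3n\ll n$ |
| Arbitrary, $q$ possible messages | $q\ln n$ | $q\,\Delta^L\ln^2n\ll n$ |
| Arbitrary, messages in dimension $d$ | $\Delta d\ln n$ | $d\,\Delta^{L+1}\ln^2n\ll n$ |

*Table 1: Conditions for convergence at fixed depth, with $O(\ln n)$-bit coordinates.*

The depth may also grow. If $B=n^{o(1)}$ and $\ln\Delta\gg\ln\ln n$, then $\varepsilon_n\to0$ for all $L\le(1-c)\log_\Delta n$, for any fixed $c>0$. This doubles the range of the classical argument.

Networks that compute with exact real numbers are covered under a Hölder condition.

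**Corollary 6 (Real-valued networks).** *Suppose that the states are real vectors, with the norm $\|\cdot\|_\infty$, and let $0<\alpha\le1$.*

*(i) Suppose that every layer is as in Example 1, with $\|m\|_\infty\le n^A$. Suppose that $m$ and $\psi$ are $\alpha$-Hölder with constant $n^A$ for arguments at distance at most $1$, and that $g$ is $n^A$-Lipschitz. Then*

$$
\mathbb E\big|\overline\Theta_{G_n}-\overline\Theta_{W,P}\big|^2\le C_{L,A,\alpha}\,\frac{d\,\Delta^L\ln^2n}{n}.
$$

*(ii) Suppose that the states lie in $[0,1]^d$, that $g$ is $1$-Lipschitz, and that every layer satisfies*

$$
\big\|F(z_0,\{\!\{z_1,\dots,z_s\}\!\})-F(z_0',\{\!\{z'_1,\dots,z'_s\}\!\})\big\|_\infty\le K\max_{0\le j\le s}\|z_j-z_j'\|_\infty^\alpha
$$

*for all $s\ge0$. Then*

$$
\mathbb E\big|\overline\Theta_{G_n}-\overline\Theta_{W,P}\big|^2\le C_{L,K,\alpha,d}\left(\frac{\Delta^L\ln^2n}{n}\right)^{2\alpha^L/(2\alpha^L+d)} .
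$$

The proof is in Appendix C. The inequality assumed in (ii) is the Hölder property of Cordonnier et al. (2024). Neither bounded differences nor a limit in expectation is needed.

We next consider expressive power. Let $X_i=(\sigma_i,\xi_i)$, where $\sigma_i$ is a uniform sign independent of $\xi_i$, and let the features depend only on $\xi_i$. For $|\lambda|\le1$, the kernel $W_\lambda=(1+\lambda\sigma\sigma')/2$ defines a balanced stochastic block model. The case $\lambda=0$ is an Erdős–Rényi graph.

**Corollary 7 (A lower bound on the width).** *The laws of $z_1^{(L)}$ under $W_\lambda$ and $W_0$ are within total variation distance $2\varepsilon_n$, and the two invariant outputs are within $\sqrt{5\varepsilon_n}$ of the same constant in $L^2$.*

*In particular, consider a network from Example 1 with $O(\ln n)$-bit coordinates. If its output at node $1$ identifies the model with probability at least $2/3$ in both cases, then $d=\Omega_L\big(n/(\Delta^L\ln^2n)\big)$.*

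*Proof.* For every $\lambda$, the branching tree has $\mathrm{Poisson}(\Delta/2)$ offspring and i.i.d. features. The law of $z_o^{(L)}$ thus does not depend on $\lambda$. Apply Theorem 5 and Proposition 3. ∎

For instance, take $L=2$ and $\Delta=n^{1/3}$. A second moment computation shows that node $1$ lies on $(1+\lambda^4+o(1))\,n^{1/3}/32$ cycles of length four with high probability. These cycles lie inside its receptive field and reveal whether $\lambda=0$. A network from Example 1 nevertheless needs width at least of order $n^{1/3}/\ln^2n$ to use them, even with random identifiers.

### 5.2 Optimality for *max* Aggregation Message-Passing GNNs

**Theorem 8 (Failure of convergence above the threshold).** *Fix $L\ge2$, and suppose that $\Delta^L\le n$ and $\Delta^{2L}/n\to\infty$. Let $1\le d\le n$ and $W\equiv1$. There are i.i.d. features and a max-aggregation network of depth $L$, with width $2d$, $O(\ln n)$-bit coordinates and outputs in $\{0,1\}$, such that*

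$$
\mathbb P\big(z_o^{(L)}=1\big)=o(1)\qquad\text{and}\qquad \mathbb P\big(z_1^{(L)}=1\big)\ge1-\exp\Big(-\frac{d\,\Delta^L}{20\,n}\Big)-o(1).
$$

The proof is in Appendix B. When $d\Delta^L\gg n$, both the total variation distance and the error of the invariant output tend to $1$. The first line of Table 1 is thus optimal up to the factor $\ln^2n$, in the whole range between the two scales.

The scale $\Delta^L\approx n$ in Corollary 6(ii) cannot be improved either. Take $W\equiv1$ and $\Delta^L=n$, and give each node the feature $1$ with probability $1/n$ and $0$ otherwise. Let each layer take the maximum over the node and its neighbors. The branching tree has $(1+o(1))n$ vertices with high probability, so $\overline\Theta_{W,P}\to1-1/e$. Yet $\overline\Theta_{G_n}=0$ with probability tending to $1/e$.

## 6 Conclusion

On sparse random graphs, a limit on how much an aggregation communicates is enough for convergence. For the usual architectures, the branching counterpart describes the network until the width times the size of the receptive field reaches the number of nodes. Above this threshold, max aggregation already escapes it.

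A factor $\ln^2n$ separates our two bounds. Theorem 5 says nothing when $\Delta^L\ge n$, so it complements the dense results of Cordonnier et al. (2024) and does not contain them. It also does not cover global operations between layers, such as virtual nodes or batch normalization.

## Appendix A. Proof of Theorem 5

Put $p=\Delta/n$. We may assume that $k^2\varepsilon_n\le1$. Since $C_0$ is large, this gives $p\le1/4$ and $L<n$. The proof uses Lemma 10, which is proved independently in Appendix D.

### A.1 An interpolating family of forests

An *edge variable* is a pair $(\eta,U)$ of independent variables, with $\eta\sim\mathrm{Bernoulli}(p)$ and $U$ uniform on $[0,1]$. It is *open* if $\eta=1$. It *joins* two positions $x,y$ if it is open and $U\le W(x,y)$. We realize $G_n$ with independent edge variables $e_{uv}=e_{vu}$. The *star* of node $v$ is

$$
S_v=\big(X_v,(e_{vu})_{u\ne v}\big).
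$$

A *path* is any sequence $\gamma=(v_0,\dots,v_j)$ of distinct nodes with $v_0\le k$ and length $j\le L$. It need not follow edges of $G_n$. Its parent is obtained by deleting its last node. The paths form a forest with roots $(1),\dots,(k)$.

Give each path $\gamma$ its own independent copy $S_\gamma$ of the star of its last node, and a status $\tau_\gamma\in\{0,1\}$. A path ending at $v$ uses $S_v$ if $\tau_\gamma=0$, and is then called *shared*. It uses $S_\gamma$ if $\tau_\gamma=1$, and is then called *private*.

The star used by $\gamma$ provides a position for $\gamma$, and an edge variable for the link from $\gamma$ to each of its children. Keep a link if its edge variable joins the positions of its two ends. Let $\mathcal T$ be the forest of paths that remain connected to a root.

Run the network on $\mathcal T$, with features given by $f$. Fix a measurable subset of $(\mathcal X\times\mathcal Z_L)^k$. Let $\Phi$ be the indicator that the positions and outputs of the $k$ roots fall in this subset.

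For $0\le r\le L$ and $t\in[0,1]$, let $\varphi_r(t)=\mathbb E\Phi$ under the following statuses:

- paths of length less than $r$ are private;
- paths of length $r$ are private independently with probability $t$;
- longer paths are shared.

Then $\varphi_r(1)=\varphi_{r+1}(0)$ for $r<L$, and

$$
\varphi_r'(t)=\sum_{\gamma\text{ of length }r}\Big(\mathbb E[\Phi\mid\tau_\gamma=1]-\mathbb E[\Phi\mid\tau_\gamma=0]\Big).\tag{1}
$$

### A.2 The two ends of the interpolation

**All paths shared.** In this case $\mathcal T$ consists of the self-avoiding paths of $G_n$ from the roots. It coincides with the forest of computation trees unless some non-backtracking walk of length at most $L$ from a root revisits a node. Stop such a walk at its first revisit. A union bound shows that this event has probability at most

$$
k\sum_{j\le L}j\,n^{j-1}p^j\le kL^2\Delta^L/n.\tag{2}
$$

By Proposition 1, $\varphi_0(0)$ differs by at most this amount from the probability of our event on $G_n$.

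**All paths private.** The $k$ trees are now independent. Put $\theta(x)=p\int W(x,y)P(\mathrm dy)\le p$. A vertex at $x$ of depth $j<L$ has $\mathrm{Bin}(n',\theta(x))$ children, with $n'=n-1-j$. Their positions are i.i.d. with law proportional to $W(x,y)P(\mathrm dy)$. The branching tree has the same description, with $\mathrm{Poisson}(n\theta(x))$ children.

We use the bound

$$
\mathrm{KL}\big(\mathrm{Bin}(n',\theta)\,\|\,\mathrm{Poisson}(n'\theta)\big)\le\frac{\theta^2}{1-\theta}
$$

of Kontoyiannis et al. (2005). Changing the Poisson mean to $n\theta$ adds

$$
n'\theta\ln(n'/n)+(n-n')\theta\le\theta(n-n')^2/n.
$$

Each vertex of depth less than $L$ thus contributes at most $3L^2p^2$ to the relative entropy between the two forests. The expected number of these vertices is at most $kL\Delta^{L-1}$. By the chain rule and Pinsker's inequality, $\varphi_L(1)$ differs from the probability of our event under $\mu^{\otimes k}$ by at most

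$$
\sqrt{3kL^3p^2\Delta^{L-1}}\le2kL^2\Delta^L/n.\tag{3}
$$

It remains to bound $|\varphi_r(1)-\varphi_r(0)|$ for each $r$.

### A.3 The exchange symmetry

Fix $1\le r\le L$ and $0<t<1$. For a path $\gamma$ of length $r$, let $\eta_\gamma$ be the first component of the edge variable on the link from its parent to $\gamma$. The parent is private, so these bits are i.i.d. and are used nowhere else. Let $\omega$ denote all the other variables, including the statuses.

The variable $\omega$ determines the part of $\mathcal T$ made of paths of length less than $r$. We call this part the *crown*. A *slot* is a path of length $r$ whose parent lies in the crown.

The *branch* of a slot $\gamma$ is the subtree, with its positions, that $\gamma$ contributes to $\mathcal T$ when $\eta_\gamma=1$. It is determined by $\omega$. It is empty if the link to the parent fails the test $U\le W$. Thus $\mathcal T$ is the crown together with the branches for which $\eta_\gamma=1$.

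Let $\gamma$ be a path of length $r$ ending at $v$. Let $\mathsf s_\gamma$ be the map on $\omega$ that exchanges $S_v$ with $S_\gamma$ and flips $\tau_\gamma$. If $\gamma$ is a slot, let $N(\gamma)$ be the set of slots $\gamma'\neq\gamma$ whose branch contains a path ending at $v$, in $\omega$ or in $\mathsf s_\gamma\omega$. We record four properties.

**(E1)** The map $\mathsf s_\gamma$ is an involution. It carries the law of $\omega$ given $\tau_\gamma=0$ to its law given $\tau_\gamma=1$.

**(E2)** It preserves the crown and the branch of $\gamma$. Indeed, the crown uses other private stars. The path $\gamma$ uses the same values before and after the exchange. Its descendants never return to $v$, so they use no variable of $S_v$.

**(E3)** It preserves the set $N(\gamma)$ and the branch of every slot outside $N(\gamma)\cup\{\gamma\}$. The first claim follows from (E1). For the second, such a branch contains no path ending at $v$ in either configuration. All its links and positions are therefore given by unchanged variables.

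**(E4)** If $\gamma'\in N(\gamma)$ ends at $v'$, then $v'$ is connected to $v$ by at most $L-r$ edges. Each of these edges is open in a shared star, in $S_\gamma$ or in $S_{\gamma'}$.

Write $\partial_\gamma\Phi=\Phi|_{\eta_\gamma=1}-\Phi|_{\eta_\gamma=0}$, and define

$$
a_\gamma(\omega)=\mathbb E_\eta[\partial_\gamma\Phi],\qquad
a_\gamma^0(\omega)=\mathbb E_\eta\big[\partial_\gamma\Phi\ \big|\ \eta_{\gamma'}=0\text{ for all }\gamma'\in N(\gamma)\big].
$$

Set both to $0$ when $\gamma$ is not a slot.

We have $\Phi=\Phi|_{\eta_\gamma=0}+\eta_\gamma\partial_\gamma\Phi$, and the first term does not depend on $\tau_\gamma$. The summand in (1) therefore equals

$$
p\big(\mathbb E[a_\gamma\mid\tau_\gamma=1]-\mathbb E[a_\gamma\mid\tau_\gamma=0]\big).
$$

By (E2) and (E3), $a_\gamma^0\circ\mathsf s_\gamma=a_\gamma^0$. By (E1), the two conditional expectations of $a_\gamma^0$ are then equal. Subtracting them gives

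$$
|\varphi_r'(t)|\le\frac{\mathbb E R}{\min(t,1-t)},\qquad\text{where}\quad R=\sum_\gamma p\,|a_\gamma-a_\gamma^0|.\tag{4}
$$

There is also a crude bound. The status of $\gamma$ matters only if the $r$ links leading to it are open, which has probability $p^r$. Hence

$$
|\varphi_r'(t)|\le kn^rp^r\le k\Delta^L.\tag{5}
$$

**The case $r=0$.** Define the same exchange for the root $(i)$. It preserves the tree of that root. It also preserves the tree of another root $(i')$, unless $i$ and $i'$ are connected as in (E4). In the union of the stars involved, the edges are open independently, each with probability at most $3p$. Counting paths in (1) gives

$$
|\varphi_0(1)-\varphi_0(0)|\le k^2\sum_{j=1}^Ln^{j-1}(3p)^j\le2k^2(3\Delta)^L/n.\tag{6}
$$

### A.4 Counting the interacting pairs

Return to $r\ge1$, and put $D=10L\Delta$. Let $G^\circ$ be the graph of open shared edges. For a path $w$ of length $r-1$, define a directed graph $G^\circ_w$ on $\{1,\dots,n\}$. It has an arc from $v$ to $u$ when the child $\gamma$ of $w$ ending at $v$ has an open edge to $u$ in $S_\gamma$.

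Let $\mathcal E$ be the event, determined by $\omega$, that all the following numbers are at most $D$:

- the degrees of $G^\circ$;
- the in-degrees and out-degrees of every $G^\circ_w$;
- the numbers of open edges in the private stars of paths of length at most $r-2$.

There are at most $Cn^{L+1}$ such numbers, and each is dominated by $\mathrm{Bin}(n,p)$. Since $D\ge6\Delta$ and $\Delta\ge\ln n$, Chernoff's bound shows that each exceeds $D$ with probability at most $2^{-D}\le n^{-6L}$. We always have $R\le2n^{L+1}$, so

$$
\mathbb E[R\,\mathbf 1_{\mathcal E^c}]\le Cn^{2-4L}\le C/n.\tag{7}
$$

Now fix $\omega\in\mathcal E$. Call $(\gamma,\gamma')$ an *interacting pair* if $\gamma'\in N(\gamma)$. Its *level* $j\in\{0,\dots,r-1\}$ is the length of the last common ancestor of $\gamma$ and $\gamma'$. Pairs in different trees are given level $0$.

Let $w,w'$ be the parents of $\gamma,\gamma'$. By (E4), the last nodes of $\gamma$ and $\gamma'$ are within distance $L-r$ in $G^\circ\cup G^\circ_w\cup G^\circ_{w'}$, with directions ignored. This graph has degrees at most $5D$. Thus, given one member of the pair and the parent of the other, there are at most $2(5D)^{L-r}$ choices for the other member.

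At level $j$, there are at most $kD^{r-1-j}$ choices for that parent. Since $p\le D/n$, each slot is the first member of at most

$$
\frac{\beta}{p\,D^j},\qquad\text{where}\quad\beta=\frac{2k(5D)^L}{n},\tag{8}
$$

interacting pairs of level $j$. It is the second member of at most as many.

Counting over all parents at once gives $p|N(\gamma)|\le\beta$. Our assumption $k^2\varepsilon_n\le1$ ensures that $\beta\le1$.

### A.5 Bounding the interactions by communication

Keep $\omega\in\mathcal E$ fixed, so that $\Phi$ is a function of the bits of the slots. For $s\in[0,1]$, set

$$
p_s=\frac{ps}{1-2p(1-s)}.
$$

Then $p_0=0$, $p_1=p$ and $0\le\frac{\mathrm d}{\mathrm ds}p_s\le2p$. Let $\mathbb E_{N,s}$ denote expectation over independent bits with parameter $p_s$ on $N$ and $p$ elsewhere. Differentiating $\mathbb E_{N(\gamma),s}\,\partial_\gamma\Phi$ in $s$ gives

$$
|a_\gamma-a_\gamma^0|\le2p\sum_{\gamma'\in N(\gamma)}\int_0^1\big|\mathbb E_{N(\gamma),s}\,\partial_\gamma\partial_{\gamma'}\Phi\big|\,\mathrm ds.\tag{9}
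$$

Fix a level $j\le r-1$. Color the paths of length $j+1$ red or blue, independently and uniformly. Each slot inherits the color of its initial segment of length $j+1$. Give the red bits to Alice and the blue bits to Bob. Both know $\omega$ and the coloring.

They simulate the network on $\mathcal T$, layer by layer, while maintaining the following knowledge:

- both know the states at depth at most $j$;
- Alice knows the states in the red subtrees rooted at depth $j+1$;
- Bob knows the states in the blue subtrees rooted at depth $j+1$.

Only the vertices of depth exactly $j$ require communication. At such a vertex, the parties run the protocol of Definition 2. Alice holds the states of the red children. Bob holds those of the blue children and of the parent, if there is one.

The resulting transcript $\Pi$ determines $\Phi$. There are at most $kD^j$ vertices of depth $j$, and each has expected degree at most $D+1$. Hence, for every coloring,

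$$
\mathrm H(\Pi)\le L\,kD^jB\Big(1+\frac{D+1}\Delta\Big)\le12L^2kD^jB .
$$

Apply Lemma 10 to this protocol. Let $J_{j,\gamma}$ be the average over the coloring of the resulting quantity $\int_0^1\iota_\gamma(s)\,\mathrm ds$. Then

$$
\sum_\gamma pJ_{j,\gamma}\le24L^2kD^jB.\tag{10}
$$

For an interacting pair of level $j$, the initial segments of length $j+1$ are distinct. Thus $\gamma$ is red and $\gamma'$ is blue with probability $1/4$. The integral in (9) does not depend on the coloring, so Lemma 10 bounds it by $12e^4(J_{j,\gamma}+J_{j,\gamma'})$. Summing over the pairs and using (8) and (10), we obtain

$$
R\le C\sum_{j=0}^{r-1}\frac{\beta}{D^j}\sum_\gamma pJ_{j,\gamma}\le CL^3kB\beta\qquad\text{on }\mathcal E.\tag{11}
$$

### A.6 End of the proof

*Equivariant case.* By (7) and (11),

$$
\mathbb ER\le CL^3k^2B\,(50L\Delta)^L/n
$$

uniformly in $r\ge1$ and $t$. Integrate (4) over $[1/n,1-1/n]$, and use (5) on the two remaining intervals. This gives

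$$
|\varphi_r(1)-\varphi_r(0)|\le CL^3k^2B\,\frac{(50L\Delta)^L\ln n}{n}.
$$

Sum over $1\le r\le L$, and add (2), (3) and (6). The total is at most $k^2\varepsilon_n$ for a large enough absolute constant $C_0$. The event defining $\Phi$ was arbitrary, which proves the claim.

*Invariant case.* Put $Y_i=g(z_i^{(L)})-\overline\Theta_{W,P}$. By exchangeability,

$$
\mathbb E\big|\overline\Theta_{G_n}-\overline\Theta_{W,P}\big|^2\le\frac1n+|\mathbb E\,Y_1Y_2| .
$$

The product $Y_1Y_2$ takes values in an interval of length at most $1$, and it has mean zero under $\mu^{\otimes2}$. The case $k=2$ gives $|\mathbb EY_1Y_2|\le4\varepsilon_n$. Since $1/n\le\varepsilon_n$, the result follows. ∎

## Appendix B. Proof of Theorem 8

**The network.** The feature of a node consists of a uniform color, red or blue, and a uniform vector in $\{1,\dots,n^5\}^d$. The first $L-1$ layers keep the color and replace the vector by its maximum over the node and its neighbors. After these layers, the vector $y_i$ is the maximum of the initial vectors over the ball of radius $L-1$ around $i$.

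The last layer computes the maximum $y^{\rm red}$ of the vectors of the red neighbors, and the maximum $y^{\rm blue}$ of those of the blue neighbors. It outputs $1$ if, for some coordinate $c$,

$$
y^{\rm red}_c=y^{\rm blue}_c>y_{i,c}.
$$

Each layer is a max aggregation of width at most $2d$ with $O(\ln n)$-bit coordinates.

The branching tree has expected size at most $(L+1)n$, so it has at most $n^{3/2}$ vertices with high probability. In both the tree and the graph, the probability that two vertices share an initial value in some coordinate is therefore at most $dn^3/n^5+o(1)=o(1)$.

**On the tree.** In the absence of ties, an output $1$ requires a vertex at depth $L$ that is within distance $L-1$ of two different children of the root. This is impossible in a tree.

**On the graph.** Explore $G_n$ by breadth-first search from node $1$. Split the first level into two classes according to color. In each later level, put a vertex in the red class if it has a neighbor in the red class of the previous level, and in the blue class otherwise.

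We have $\Delta\to\infty$ and $\Delta^{L-1}/n\to0$. Given the previous levels, the size of each class is binomial. By induction and Chebyshev's inequality, both classes of level $j$ have size $(\frac12+o(1))\Delta^j$ with high probability, for every $1\le j\le L-1$.

Let $S$ be the set of remaining vertices that are adjacent to both classes of level $L-1$. There are $(1-o(1))n$ remaining vertices. Each belongs to $S$ independently, with probability at least

$$
\Big(1-e^{-(1/2+o(1))\Delta^L/n}\Big)^2\ge\Big(\frac{\Delta^L}{3n}\Big)^2
$$

for large $n$, because $\Delta^L\le n$. Since $\Delta^{2L}/n\to\infty$, with high probability $|S|\ge\Delta^{2L}/(10n)$ and the ball of radius $L$ has at most $2\Delta^L$ vertices.

Condition on the graph and the colors. In each coordinate, the maximizer over this ball is uniformly distributed, with ties broken at random. It lies in $S$ with probability at least $\Delta^L/(20n)$, independently across coordinates. If this happens in some coordinate and there are no ties, the output is $1$. The stated bound follows. ∎

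## Appendix C. Examples

### C.1 Proof of Proposition 3

An integer $s\ge0$ has a self-delimiting code of length $O(\ln(2+s))$. Moreover,

$$
\ln(2+s)\le\ln(2+\Delta)+s/\Delta\le C(1+s/\Delta)\ln n.
$$

In Example 1, each party sends the size of its multiset, its partial sum and its partial maximum. Given the size $s$, each coordinate of the sum has at most $1+s2^b$ possible values.

In Example 2, the parties first exchange their sizes. They then locate each quantile by a binary search with $O(b)$ steps, exchanging two counts at each step.

In Example 3, the parties exchange either their $q$ counts or their full lists of messages. A list of length $s$ takes $O((1+s)\ln q)$ bits. ∎

### C.2 Proof of Corollary 6

In each case we construct a second network with small merging cost. Let $e_l$ be the largest difference between the states of the two networks at layer $l$, so that $e_0=0$. We may assume that $\Delta^L\ln^2n\le n$, since the bounds are trivial otherwise.

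**(i)** Round each message to a multiple of $\epsilon=n^{-A'}$. On a graph with degrees at most $n^2$,

$$
e_{l+1}\le n^A\big(e_l+n^2(n^Ae_l^\alpha+\epsilon)\big)^\alpha
$$

as long as the quantity in the outer parentheses is at most $1$. For $A'$ large enough in terms of $L,A,\alpha$, this gives $e_L\le n^{-A-1}$.

The degree condition always holds on $G_n$. On the branching tree, the expected number of vertices of depth less than $L$ is at most $Ln$. Each violates the condition with probability $O(n^{-2})$, by Markov's inequality applied to its squared degree. Both invariant outputs therefore change by $O(L/n)$.

The rounded network has merging cost $O_{L,A,\alpha}(d\ln n)$ by Proposition 3. Theorem 5 gives the result.

**(ii)** For $0<\epsilon\le1$, choose an $\epsilon$-net with at most $(2/\epsilon)^d$ points in each state space. Before applying a layer, replace the states of the neighbors by their nearest net points. On every graph, $e_{l+1}\le K(e_l+\epsilon)^\alpha$, so $e_L=O(\epsilon^{\alpha^L})$.

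By Proposition 3 for Example 3, and by Theorem 5, the mean squared error is at most a constant times

$$
\epsilon^{2\alpha^L}+\epsilon^{-d}\,\frac{\Delta^L\ln^2n}{n}.
$$

Choose $\epsilon$ so that the two terms are equal. ∎

## Appendix D. Useful Results

The first lemma bounds a mixed second difference by *squared* Hellinger distances. The squares make the bound linear in the information.

**Lemma 9.** *For $a,b\in\{0,1\}$, let $\pi^{ab}(m)=u_a(m)v_b(m)$ be probability laws on a finite set, with $u_a,v_b\ge0$. For every function $\Phi$ with values in $[0,1]$,*

$$
\Big|\sum_m\Phi(m)\,(\pi^{11}-\pi^{10}-\pi^{01}+\pi^{00})(m)\Big|\le3\,\mathsf h^2(\pi^{10},\pi^{00})+3\,\mathsf h^2(\pi^{01},\pi^{00}).
$$

*Proof.* The signed measure on the left is $(u_1-u_0)(v_1-v_0)$, and its total mass is zero. It suffices to bound the mass of its negative part.

Consider a point where $u_1>u_0$ and $v_1<v_0$. Put $x=\sqrt{u_1}-\sqrt{u_0}$ and $y=\sqrt{v_0}-\sqrt{v_1}$. Then $u_1-u_0=x^2+2x\sqrt{u_0}$ and $v_0-v_1\le\min(v_0,2y\sqrt{v_0})$. Hence

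$$
(u_1-u_0)(v_0-v_1)\le x^2v_0+4xy\sqrt{u_0v_0}\le3x^2v_0+2y^2u_0 .
$$

Here $x^2v_0=(\sqrt{\pi^{10}}-\sqrt{\pi^{00}})^2$ and $y^2u_0=(\sqrt{\pi^{01}}-\sqrt{\pi^{00}})^2$. The opposite pattern of signs is symmetric. Summing over $m$ concludes the proof. ∎

The second lemma distributes the entropy of a transcript among the input bits. The same allocation works for all small sets $N$, which matters because $N(\gamma)$ depends on $\gamma$. The notations $\partial_\gamma$, $p_s$ and $\mathbb E_{N,s}$ are those of Appendix A.

**Lemma 10.** *Let $\Gamma$ be a finite set colored red and blue, and let $(\eta_\gamma)_{\gamma\in\Gamma}$ be i.i.d. $\mathrm{Bernoulli}(p)$ with $0<p\le1/4$. Alice holds the red bits and Bob holds the blue bits. Suppose that the transcript $\Pi$ of a deterministic protocol determines $\Phi(\eta)\in[0,1]$.*

*Then there are functions $\iota_\gamma:[0,1]\to\mathbb R_+$ such that*

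$$
\sum_\gamma p\int_0^1\iota_\gamma(s)\,\mathrm ds\le2\,\mathrm H(\Pi),
$$

*and such that, whenever $\gamma\notin N$ is red, $\gamma'\in N$ is blue and $p|N|\le1$,*

$$
\big|\mathbb E_{N,s}\,\partial_\gamma\partial_{\gamma'}\Phi\big|\le3e^4\big(\iota_\gamma(s)+\iota_{\gamma'}(s)\big).
$$

*Proof.* Let $\rho\in\{0,1,*\}^{\Gamma\setminus\{\gamma\}}$ have i.i.d. coordinates, with

$$
\mathbb P(*)=2p(1-s),\qquad\mathbb P(1)=ps,\qquad\mathbb P(0)=1-2p+ps .
$$

Let $\pi_\rho^a$ be the law of the transcript when $\eta_\gamma=a$ and the other bits follow $\rho$, each $*$ being replaced by an independent fair bit. Define

$$
\iota_\gamma(s)=\mathbb E_\rho\,\mathsf h^2(\pi^1_\rho,\pi^0_\rho).
$$

**The entropy bound.** Generate $\eta$ in two stages. First put each index in a set $Z$, independently with probability $2p$. Then draw fair bits on $Z$, and set the other bits to $0$. Give the indices independent uniform times $T_\gamma\in[0,1]$. Conditionally on $Z$ and the times, reveal the bits of $Z$ in order of time.

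Suppose that $\gamma\in Z$ and $T_\gamma=s$. Just before $\eta_\gamma$ is revealed, each other bit is known to be $0$, known to be $1$, or still fair. This pattern has exactly the law of $\rho$.

Write $\bar\pi_\rho=(\pi^0_\rho+\pi^1_\rho)/2$. The conditional mutual information between $\Pi$ and $\eta_\gamma$ at this step is

$$
\tfrac12\mathrm{KL}(\pi_\rho^0\,\|\,\bar\pi_\rho)+\tfrac12\mathrm{KL}(\pi_\rho^1\,\|\,\bar\pi_\rho)\ge\tfrac14\,\mathsf h^2(\pi^1_\rho,\pi^0_\rho).
$$

The chain rule for mutual information therefore gives

$$
\mathrm H(\Pi)\ge I(\Pi;\eta\mid Z,T)\ge\sum_\gamma2p\int_0^1\tfrac14\,\iota_\gamma(s)\,\mathrm ds .
$$

**The mixed difference.** Let $\pi^{ab}$ be the law of the transcript under $\mathbb E_{N,s}$, with $\eta_\gamma$ forced to $a$ and $\eta_{\gamma'}$ forced to $b$. The inputs of the two parties are independent, and each transcript corresponds to a product set. Hence $\pi^{ab}=u_av_b$ as in Lemma 9.

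In the definition of $\iota_\gamma(s)$, consider the event $\mathcal A$ that $\rho_{\gamma'}=0$ and that $\rho$ has no $*$ on $N\setminus\{\gamma'\}$. Its probability is at least $(1-2p)^{|N|}\ge e^{-4}$.

Condition on $\mathcal A$ and fill in the symbols $*$. The resulting bits are independent. Their parameter is $0$ at $\gamma'$, $p_s$ on $N\setminus\{\gamma'\}$, and $ps+p(1-s)=p$ elsewhere. Thus $\pi^{a0}=\mathbb E[\pi_\rho^a\mid\mathcal A]$. By joint convexity,

$$
\mathsf h^2(\pi^{10},\pi^{00})\le\mathbb E\big[\mathsf h^2(\pi^1_\rho,\pi^0_\rho)\mid\mathcal A\big]\le e^4\iota_\gamma(s).
$$

In the definition of $\iota_{\gamma'}(s)$, condition instead on $\rho_\gamma=0$ and on the absence of $*$ on $N\setminus\{\gamma'\}$. The same argument gives $\mathsf h^2(\pi^{01},\pi^{00})\le e^4\iota_{\gamma'}(s)$. Lemma 9 completes the proof. ∎

## References

E. Abbe. Community detection and stochastic block models: recent developments. *Journal of Machine Learning Research*, 18, 2018. arXiv:1703.10146.

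S. Adam-Day, M. Benedikt, İ. İ. Ceylan, and B. Finkelshtein. Almost surely asymptotically constant graph neural networks. *NeurIPS*, 2024.

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

M. Benedikt and M. Zhukovskii. A logical approach to concentration. arXiv:2602.17752, 2026.

B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31, 2007.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. *ICLR*, 2023.

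E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

M. Cordonnier, N. Keriven, N. Tremblay, and S. Vaiter. Convergence of message-passing graph neural networks with generic aggregation on large random graphs. *Journal of Machine Learning Research*, 25, 2024. arXiv:2304.11140.

A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. *PODC*, 2014.

J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, 5, 1981.

G. Goel and A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.

M. Göös and T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 12, 2016.

N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

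N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

I. Kontoyiannis, P. Harremoës, and O. Johnson. Entropy and the law of small numbers. *IEEE Transactions on Information Theory*, 51, 2005.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

S. Maskey, R. Levie, Y. Lee, and G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

T. J. Richardson and R. L. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. *IEEE Transactions on Information Theory*, 47, 2001.

L. Ruiz, L. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

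C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
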